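# The Adapter Rank Needed for a Benign Landscape in LoRA Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning with low-rank adaptations (LoRA-ML) trains shared weights together with one low-rank adapter per task. For linear tasks that are rank-$k$ perturbations of a common $d\times d$ matrix, Block et al. proved that with two tasks every second-order stationary point is globally optimal. We determine how far this guarantee extends to $T\ge3$ tasks when the adapter rank $r$ may exceed $k$. For ordinary LoRA adapters, it holds for all tasks if and only if $r\ge\min\{d,k(T-1)\}$. For the symmetric adapters of Block et al., the same rank suffices, and spurious local minima exist up to rank $\min\{d-1,(k-1)(T-1)\}$. Such minima can occur for orthogonal tasks, and they can be as far in rank from the common matrix as the output of standard retraining. Up to rank about $kT/2$, an open set of tasks has regions from which no descent path approaches zero loss.

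## 1 Introduction

A foundation model is often retrained on several related tasks and later fine-tuned to a new one with Low-Rank Adaptation (LoRA) [Hu+22]. Block, Srinivasan, Collins, Mokhtari and Shakkottai [BSCMS24] analyzed this pipeline for $T$ linear tasks, each a rank-$k$ perturbation of a common matrix $A^*$. Standard retraining misses $A^*$ by a matrix of rank $\min\{d,kT\}$. Their LoRA-ML objective, which fits one adapter per task during retraining, has global minimizers within rank $2k$ of $A^*$.

This advantage depends on minimizing a nonconvex function. For $T=2$, [BSCMS24, Theorem 3.4] shows that every second-order stationary point (SOSP) is a global minimum. For $T\ge3$, that paper gives numerical evidence of spurious local minima.

The usual remedy in low-rank optimization is to enlarge the factors. For well-conditioned objectives, a constant multiple of the true rank removes all spurious local minima [Zha22]. One might therefore hope that adapters of rank $O(k)$ extend the two-task theorem to any number of tasks.

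**Contributions.** We show that the required rank grows linearly in $T$, until it reaches the dimension.

- We construct spurious local minima for every adapter rank $k\le r\le(k-1)(T-1)$, for both symmetric and ordinary adapters (Theorem 3.1). For $k\ge2$, no adapter rank makes every local minimum adaptable at a lower rank than standard retraining (Corollary 1).

- For symmetric adapters of rank up to about $(k+1)T/2$, we give an open set of tasks on which descent fails from an open set of initializations (Theorem 3.2). For $k=1$ this is possible exactly when $r\le T-2$, provided $d>r$ (Proposition 1).

- We prove that rank $k(T-1)$ makes every SOSP globally optimal, for both kinds of adapters and without task diversity assumptions (Theorem 3.4). For ordinary adapters this bound cannot be lowered by one (Theorem 3.3).

To our knowledge, these are the first bounds on the rank at which this landscape becomes benign for $T\ge3$. All proofs are in Appendix A.

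### 1.1 Related Work

The closest work is [BSCMS24], whose model we use. Its two-task proof moves both adapters along a vector in their common column space, and our upper bounds build on that idea. Horwitz, Kahana and Hoshen [HKH24] minimize a rank-constrained form of the same objective to recover a base model from LoRA fine-tuned copies. They evaluate their method empirically.

For Burer–Monteiro factorizations of semidefinite programs, Waldspurger and Waters [WW20] construct spurious SOSPs for a positive-measure set of costs below the Barvinok–Pataki rank. O'Carroll, Srinivas and Vijayaraghavan [OSV22] construct spurious local minima far above that rank. We ask the analogous questions for LoRA-ML. Our treatment of rank-deficient factors is the standard one [JBAS10].

Landscape results for LoRA fine-tuning [JLR24, KKR25, ZFMTM26] keep the base weights fixed. Guarantees based on strong or restricted strong convexity [Zha22, ZFMTM26] do not apply here. Our loss is unchanged when a matrix is added to every adapter and subtracted from the base.

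**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $X^\dagger$ is the pseudoinverse. We write $e_i$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. The positive and negative indices of a symmetric matrix or quadratic form are $n_+$ and $n_-$. PSD means positive semidefinite.

## 2 Retraining Objectives

### 2.1 Standard Retraining

Task $t\in[T]$ is linear regression with matrix $A^*+R_t\in\mathbb R^{d\times d}$, where $\operatorname{rank}R_t\le k\le d$. With isotropic inputs, the population loss of a model $A$ is $\frac12\|A^*+R_t-A\|^2$, up to shift and scale. Standard retraining minimizes the sum of these losses and returns
$$\hat A_{\rm SR}=A^*+\frac1T\sum_tR_t .$$
To fit a test task exactly from a retrained model $\hat A$, LoRA needs rank $\operatorname{rank}(A^*+R_{T+1}-\hat A)$.

We call the tasks *PSD* if $R_t=U_t^*U_t^{*\top}$ with $U_t^*\in\mathbb R^{d\times k}$. In the Gaussian model of [BSCMS24], the entries of the $U_t^*$ are independent standard normals.

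### 2.2 LoRA-Based Meta-Learning

Fix an adapter rank $r\ge k$. For $A\in\mathbb R^{d\times d}$ and $Q_t,V_t,U_t\in\mathbb R^{d\times r}$, define
$$\mathcal L_{\rm gen}(A,Q,V)=\frac12\sum_{t=1}^T\|A^*+R_t-A-Q_tV_t^\top\|^2,\qquad \mathcal L_{\rm sym}(A,U)=\mathcal L_{\rm gen}(A,U,U).$$
The first objective uses ordinary LoRA adapters. We consider the second only for PSD tasks. With $r=k$, it is the objective analyzed in [BSCMS24]. Both objectives have minimum value zero.

An SOSP is a point with zero gradient and PSD Hessian. An SOSP or local minimum is *spurious* if its loss is positive. A *trap* is a nonempty open set $\Omega$ of parameters such that
$$0<\inf_\Omega\mathcal L<\inf_{\partial\Omega}\mathcal L .$$
A continuous path of non-increasing loss that starts in $\Omega$ below the level $\inf_{\partial\Omega}\mathcal L$ never leaves $\Omega$. In particular, gradient flow fails from an open set of initializations. This is a form of the spurious valleys of [VBB19].

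## 3 Main Results

### 3.1 Negative Results for LoRA-ML

**Theorem 3.1.** *Let $T\ge3$ and $k\le r\le(k-1)(T-1)$.*

*(a) Suppose $d\ge kT$. There are PSD tasks of rank $k$ and a spurious local minimum $(\hat A,\hat U)$ of $\mathcal L_{\rm sym}$ such that $(\hat A,\hat U,\hat U)$ is a spurious local minimum of $\mathcal L_{\rm gen}$, and*
$$\operatorname{rank}(\hat A-A^*)=\operatorname{rank}(\hat A_{\rm SR}-A^*)\ge(k-1)T+2. \tag{1}$$
*If $T-1$ divides $r$, the $kT$ columns of $U_1^*,\dots,U_T^*$ can be taken mutually orthogonal, and both ranks equal $kT$.*

*(b) For every $d>r$, there are PSD tasks of rank $k$ for which $\mathcal L_{\rm sym}$ has a spurious local minimum.*

The tasks in part (a) have strong and weak components. The base model is placed so that fitting the strong components uses the whole rank of every adapter. On the weak components, it coincides with standard retraining.

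The smallest example has $T=3$, $k=r=2$, $d=6$ and $U_t^*=[e_t,\ e_{3+t}/\sqrt{648}]$. These tasks satisfy the assumptions under which [BSCMS24, Theorem 3.3] proves that every global minimum recovers $A^*$.

At larger adapter ranks, the same construction gives global minima that satisfy (1).

**Corollary 1.** *Let $k\ge2$, $T\ge3$ and $d\ge k(T+1)$. For every $r\ge k$, there are PSD tasks and a local minimum of each objective satisfying (1). Almost surely, a Gaussian test task needs the same fine-tuning rank from this local minimum as from $\hat A_{\rm SR}$.*

The tasks in Theorem 3.1 are special, and the theorem says nothing about $k=1$. The next result covers $k=1$ and survives perturbation of the tasks. Define
$$\rho(k,T)=(k+1)\left\lfloor\frac{T-2}2\right\rfloor+(T\bmod 2),$$
so that $\rho(1,T)=T-2$.

**Theorem 3.2.** *Let $T\ge3$, $k\le r\le\rho(k,T)$ and $d\ge r+k$. For all $(U_1^*,\dots,U_T^*)$ in a nonempty open set, $\mathcal L_{\rm sym}$ has a trap.*

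Traps therefore occur with positive probability in the Gaussian model, and no general-position assumption excludes them. Our trap is unbounded, and we do not claim that it contains a local minimum of $\mathcal L_{\rm sym}$. It does contain a local minimum once small weight decay is added.

**Corollary 2.** *For the tasks of Theorem 3.2, there is $c>0$ with the following property. For all small $\lambda>0$, the function $\mathcal L_{\rm sym}+\lambda\sum_t\|U_t\|^2$ has a local minimum of value at least $c$, while its global minimum value is $O(\lambda)$.*

For ordinary adapters and arbitrary tasks, spurious SOSPs persist to a higher rank.

**Theorem 3.3.** *Let $T\ge3$ and $k\le r<\min\{d,k(T-1)\}$. There are tasks of rank at most $k$ for which $\mathcal L_{\rm gen}$ has a spurious SOSP.*

### 3.2 Matching Guarantees

**Theorem 3.4.** *Let $T\ge2$ and $r\ge\min\{d,k(T-1)\}$.*

*(a) For all tasks of rank at most $k$, every SOSP of $\mathcal L_{\rm gen}$ has zero loss.*

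*(b) For all PSD tasks of rank at most $k$, every SOSP of $\mathcal L_{\rm sym}$ has zero loss.*

Part (b) with $T=2$ and $r=k$ is the two-task theorem of [BSCMS24], without its dimension and independence assumptions.

**Proposition 1.** *$\mathcal L_{\rm sym}$ has no trap if $r\ge\min\{d,kT\}$, or if $k=1$ and $r\ge T-1$.*

Thus the rank in Theorem 3.2 is exact for $k=1$, and it has the right order for all $k$ when $T\ge4$.

**Summary.** Let $r_{\rm gen}$ and $r_{\rm sym}$ be the least ranks $r\ge k$ from which the respective objective has no spurious SOSP for any choice of tasks. For $T\ge3$,
$$\boxed{\ \min\{d,(k-1)(T-1)+1\}\ \le\ r_{\rm sym}\ \le\ r_{\rm gen}\ =\ \min\{d,k(T-1)\}.\ }$$
In particular, when $d\le(k-1)(T-1)+1$, both objectives need full-rank adapters.

## 4 Conclusion

The two-task landscape guarantee extends to $T$ tasks at adapter rank $k(T-1)$, and for ordinary LoRA at no smaller rank below $d$. The factor of $T$ that LoRA-ML removes from the fine-tuning rank thus reappears in any landscape guarantee that holds for all tasks.

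For symmetric adapters and large $d$, our bounds on $r_{\rm sym}$ differ by $T-2$, and we do not determine its exact value. Our negative results are worst-case or positive-probability statements. They do not show that failure is typical for Gaussian tasks in high dimension.

## References

[BSCMS24] J. L. Block, S. Srinivasan, L. Collins, A. Mokhtari, S. Shakkottai. Provable meta-learning with low-rank adaptations. arXiv:2410.22264.

[HKH24] E. Horwitz, J. Kahana, Y. Hoshen. Recovering the pre-fine-tuning weights of generative models. arXiv:2402.10208.

[Hu+22] E. J. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[JBAS10] M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. SIAM J. Optim., 2010.

[JLR24] U. Jang, J. D. Lee, E. K. Ryu. LoRA training in the NTK regime has no spurious local minima. arXiv:2402.11867.

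[KKR25] J. Kim, J. Kim, E. K. Ryu. LoRA training provably converges to a low-rank global minimum or it fails loudly (but it probably won't fail). arXiv:2502.09376.

[Nor89] K. Nordström. Some further aspects of the Löwner-ordering antitonicity of the Moore–Penrose inverse. Comm. Statist. Theory Methods, 1989.

[OSV22] L. O'Carroll, V. Srinivas, A. Vijayaraghavan. The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound. arXiv:2211.12389.

[VBB19] L. Venturi, A. S. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. JMLR, 2019.

[WW20] I. Waldspurger, A. Waters. Rank optimality for the Burer–Monteiro factorization. SIAM J. Optim., 2020.

[ZFMTM26] B. Zhang, C. Fang, X. Ma, J. Teng, Z. Ma. A fine-grained analysis of the LoRA fine-tuning landscape with implications for data selection. arXiv:2610.06542.

[Zha22] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.

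# Appendix

## A Proofs

Let $X_t$ denote the adapter $Q_tV_t^\top$ or $U_tU_t^\top$, and put
$$C=A^*-A,\qquad M_t=C+R_t,\qquad N_t=M_t-X_t,\qquad \mathcal S=\sum_t\operatorname{im}R_t .$$
The loss is $\frac12\sum_t\|N_t\|^2$, and $\dim\mathcal S\le\min\{d,kT\}$. The gradient of $\mathcal L_{\rm gen}$ vanishes exactly when
$$\sum_tN_t=0,\qquad N_tV_t=0,\qquad N_t^\top Q_t=0. \tag{2}$$
If $C,Q_t,V_t$ move with velocities $H,\dot Q_t,\dot V_t$, the second derivative of the loss is
$$\sum_t\|E_t\|^2-2\sum_t\langle N_t,\dot Q_t\dot V_t^\top\rangle,\qquad E_t=H-\dot Q_tV_t^\top-Q_t\dot V_t^\top. \tag{3}$$

For $\mathcal L_{\rm sym}$, the same formulas hold with $Q=V=U$ and $\dot Q=\dot V=\dot U$. In that case $\sum_tN_t=0$ forces $C$ and all $N_t$ to be symmetric. At a stationary point of either objective, $X_t$ and $N_t$ have orthogonal column spaces and orthogonal row spaces. Hence $\operatorname{im}M_t=\operatorname{im}X_t\oplus\operatorname{im}N_t$.

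### A.1 Proof of Theorem 3.1 and Corollary 1

**Lemma 1.** *For $m\ge1$, let $G_m=I_m-\frac{2}{2m-1}\mathbf 1\mathbf 1^\top$. Then $G_m$ is invertible. Each matrix $G_m+e_ie_i^\top$ has one zero eigenvalue, and its other eigenvalues are at least $1$. The orthogonal projectors onto these $m$ kernels have sum at least $I_m/(4m)$.*

*Proof.* Let $y_i=e_i-2\cdot\mathbf 1$. Then $G_my_i=e_i$ and $e_i^\top y_i=-1$, so $G_m$ is invertible and $(G_m+e_ie_i^\top)y_i=0$. The matrix $G_m+e_ie_i^\top$ differs by rank one from a matrix that is at least $I_m$. It therefore has $m-1$ eigenvalues at least $1$. Finally, $\sum_iy_iy_i^\top=(I_m-2\,\mathbf 1\mathbf 1^\top)^2\succeq I_m$ and $\|y_i\|^2=4m-3$. ∎

Set $\epsilon=1/(72T^2)$ in both parts.

**Part (a): construction.** Let $j=\lceil r/(T-1)\rceil\le k-1$. Choose $m_1,\dots,m_j\in\{2,\dots,T\}$ with $\sum_i(m_i-1)=r$. On the first $r+j$ coordinates, define the block diagonal matrices
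$$C_0=\bigoplus_iG_{m_i},\qquad S_t=\bigoplus_ie_{\min(t,m_i)}e_{\min(t,m_i)}^\top .$$
By Lemma 1, $C_0+S_t$ is PSD of rank $r$, with nonzero eigenvalues at least $1$. The projectors $\Pi_t$ onto the kernels of these matrices satisfy
$$\sum_t\Pi_t\succeq\frac1{4T}I. \tag{4}$$

At least $(k-j)T$ coordinates remain. On them, choose coordinate projectors $B_1,\dots,B_T$ of rank $k-j$ with disjoint supports, and let $\bar B$ be their mean. Put
$$R_t=S_t\oplus\epsilon B_t,\qquad C=C_0\oplus(-\epsilon\bar B),\qquad X_t=(C_0+S_t)\oplus0 .$$
Let $\hat A=A^*-C$ and factor $X_t=\hat U_t\hat U_t^\top$. Then $N_t=0\oplus\epsilon(B_t-\bar B)$, so the loss $\mathcal L$ is positive.

Both $C$ and $\sum_tR_t$ have image $\mathcal S$. Since $r\ge(j-1)(T-1)+1$,
$$\dim\mathcal S=r+j+(k-j)T\ge(k-1)T+2 .$$
This proves (1). If $T-1$ divides $r$, then every $m_i$ equals $T$, and the tasks use disjoint coordinates.

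**Part (a): local minimality.** It suffices to show that the loss $\mathcal L'$ at $(C+H,X_1',\dots,X_T')$ is at least $\mathcal L$ whenever each $X_t'$ has rank at most $r$ and is close to $X_t$. Using the two blocks above, write
$$X_t'=\begin{pmatrix}*&b_t\\ c_t&f_t\end{pmatrix},\qquad \xi_b^2=\sum_t\|H_{12}-b_t\|^2,\qquad \xi_c^2=\sum_t\|H_{21}-c_t\|^2 .$$
Drop the first diagonal block from the loss and expand the second. Since $\sum_t(B_t-\bar B)=0$,
$$2(\mathcal L'-\mathcal L)\ge\xi_b^2+\xi_c^2-2\epsilon\sum_t\langle B_t-\bar B,f_t\rangle. \tag{5}$$

Let $P_t$ project onto $\operatorname{im}X_t$. Near $X_t$, the matrix $P_tX_t'P_t$ has rank $r$, and its pseudoinverse $K_t$ has operator norm at most $2$. Because $\operatorname{rank}X_t'\le r$, the Schur complement vanishes, which means $X_t'=X_t'K_tX_t'$. Viewing $K_t$ as a matrix on the first block, we obtain
$$f_t=c_tK_tb_t,\qquad \Pi_tb_t=(\Pi_tX_t'P_t)K_tb_t .$$
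The first identity gives $|\langle B_t-\bar B,f_t\rangle|\le2\|b_t\|\|c_t\|$. Since $\Pi_tX_tP_t=0$, the second gives $\|\Pi_tb_t\|\le\|b_t\|/(4T)$ in a small enough neighborhood.

Let $b=(\sum_t\|b_t\|^2)^{1/2}$. By (4),
$$\|H_{12}\|\le2\sqrt T\Big(\sum_t\|\Pi_tH_{12}\|^2\Big)^{1/2}\le2\sqrt T\Big(\xi_b+\frac b{4T}\Big).$$
Therefore $b\le\xi_b+\sqrt T\|H_{12}\|\le(1+2T)\xi_b+b/2$, and so $b\le6T\xi_b$. Transposing gives $(\sum_t\|c_t\|^2)^{1/2}\le6T\xi_c$. The right side of (5) is thus at least
$$\xi_b^2+\xi_c^2-144\,\epsilon T^2\xi_b\xi_c=(\xi_b-\xi_c)^2\ge0 .$$

**Part (b).** Choose $m_1,\dots,m_{k-1}\in[T-1]$ with sum $r$. On the first $r$ coordinates, let
$$C_0=\bigoplus_iG_{m_i},\qquad S_1=I_r-C_0,\qquad S_t=\bigoplus_ie_{\min(t-1,m_i)}e_{\min(t-1,m_i)}^\top\quad(t\ge2).$$
Each $S_t$ is PSD of rank $k-1$. The matrices $X_t=C_0+S_t$ are PSD, $X_1=I_r$, and their kernel projectors $\Pi_t$ in $\mathbb R^r$ satisfy (4). Extend these matrices by zero to $\mathbb R^d$, let $z=e_{r+1}$, and put
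$$R_1=S_1+2\epsilon zz^\top,\qquad R_t=S_t+\epsilon zz^\top\quad(t\ge2),\qquad C=C_0-\epsilon(1+1/T)zz^\top .$$
Then $N_1=\epsilon(1-1/T)zz^\top$, and $N_t=-(\epsilon/T)zz^\top$ for $t\ge2$.

Consider $C+H$ and nearby PSD matrices $X_t'$ of rank at most $r$. Let $h$ and $b_t$ be the first $r$ entries of $Hz$ and $X_t'z$. Put $f_t=z^\top X_t'z\ge0$ and $\xi^2=\sum_t\|h-b_t\|^2$. As in (5),
$$2(\mathcal L'-\mathcal L)\ge\xi^2-2\epsilon f_1+\frac{2\epsilon}T\sum_tf_t .$$

The vanishing Schur complement of $X_1'$ gives $f_1\le2\|b_1\|^2$. Cauchy–Schwarz for the PSD matrix $X_t'$ gives
$$\|\Pi_tb_t\|^2\le\|\Pi_tX_t'\Pi_t\|\,f_t\le\frac{f_t}{16T^2}$$
in a small enough neighborhood. By (4) and $\|b_1-b_t\|^2\le2\xi^2$,
$$\|b_1\|^2\le8T\sum_t\big(\|b_1-b_t\|^2+\|\Pi_tb_t\|^2\big)\le16T^2\xi^2+\frac1{2T}\sum_tf_t .$$
Hence $2(\mathcal L'-\mathcal L)\ge(1-64\epsilon T^2)\xi^2\ge0$. ∎

**Corollary 1.** For $r\le(k-1)(T-1)$, use part (a). For larger $r$, run the construction of part (a) with $\min\{r,k(T-1)\}$ in place of $r$, and pad the factors with zero columns. Now $j=k$ and $B_t=0$, so the loss is zero and (1) still holds.

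In both cases, $\hat A-A^*$ and $\hat A_{\rm SR}-A^*$ are symmetric with image $\mathcal S$. Almost surely $\operatorname{im}U_{T+1}^*\cap\mathcal S=\{0\}$, so both fine-tuning ranks equal $\dim\mathcal S+k$. ∎

### A.2 Proof of Theorem 3.2 and Corollary 2

**Lemma 2.** *If $r\le\rho(k,T)$, there are $a_2,\dots,a_T\in\mathbb R^{r\times k}$ with sum zero such that $Z\mapsto(a_t^\top Z+Z^\top a_t)_{t\ge2}$ is injective on $\mathbb R^{r\times k}$. For these matrices, $\sum_ta_ta_t^\top\succ0$.*

*Proof.* Consider first $Z\in\mathbb R^{(k+1)\times k}$ and the two matrices $\binom{I_k}{0}$ and $\binom{0}{I_k}$. The corresponding equations say that the top and bottom $k\times k$ blocks of $Z$ are skew-symmetric. For $i\le k$ and $j<k$, this gives
$$Z_{i+1,j}=-Z_{j+1,i}=Z_{i,j+1}.$$
So $Z$ is a Hankel matrix. Both blocks are then also symmetric, and $Z=0$.

Use $\lfloor(T-2)/2\rfloor$ such pairs on disjoint groups of rows. If $T$ is odd, use one more matrix with a single nonzero row, which forces one more row of $Z$ to vanish. This defines $a_2,\dots,a_{T-1}$ for $r=\rho(k,T)$. For smaller $r$, delete rows. Choose $a_T$ to make the sum zero.

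Finally, if $a_t^\top v=0$ for all $t$, injectivity applied to $Z=ve_1^\top$ gives $v=0$. ∎

Set $a_1=0$ and split $\mathbb R^d=\mathbb R^k\oplus\mathbb R^r\oplus\mathbb R^{d-k-r}$. We begin with the tasks $U_t^*=(I_k;a_t;0)$, and write $\eta=\sqrt{2\mathcal L_{\rm sym}}$ for these tasks.

Split the first adapter factor as $U_1=(U_{11};U_{12};U_{13})$. When $U_{12}$ is invertible, put
$$G=U_{12}U_{12}^\top,\qquad Z=U_{12}^{-\top}U_{11}^\top,\qquad Y=(I_k;-Z;0),\qquad P=(0;I_r;0).$$
Then $X_1Y=0$ and $P^\top X_1P=G$. For a constant $\theta\in(0,1]$ chosen below, let
$$\Omega=\{(A,U):G\succ I_r,\ \|Z\|<\theta\}.$$
Implied constants below depend only on the $a_t$.

**The loss has infimum zero on $\Omega$.** Take $U_t=(a_t^\top/\ell;\ (\ell^2I_r+a_ta_t^\top)^{1/2};\ 0)$ with $\ell>1$. Then $G=\ell^2I_r$ and $Z=0$. As $\ell\to\infty$, we have $X_t-R_t=\operatorname{diag}(-I_k,\ell^2I_r,0)+o(1)$ for every $t$. Taking $C$ to be this common matrix gives $\eta\to0$.

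**The loss is bounded away from zero on $\partial\Omega$.** Consider a point of $\overline\Omega$ with $\eta\le1$. Since $X_t=X_1+R_t-R_1+O(\eta)$,
$$0\preceq Y^\top X_tY=-(a_t^\top Z+Z^\top a_t)+O(\|Z\|^2+\eta). \tag{6}$$
These PSD matrices have sum $O(\|Z\|^2+\eta)$, so each one has that size. Lemma 2 and (6) then give $\|Z\|\le c_1(\|Z\|^2+\eta)$ for a constant $c_1$. Fixing $\theta\le1/(2c_1)$, we obtain
$$\|Z\|=O(\eta),\qquad Y^\top X_tY=O(\eta),\qquad Y^\top X_tP=a_t^\top+O(\eta). \tag{7}$$

Let $v$ be a unit eigenvector of $G$ for its least eigenvalue $\gamma\ge1$. Then $v^\top P^\top X_tPv=O(\gamma)$. Cauchy–Schwarz for $X_t$ gives $\|Y^\top X_tPv\|^2=O(\eta\gamma)$. By (7), $\sum_t\|a_t^\top v\|^2=O(\eta\gamma)$, so Lemma 2 bounds $\eta\gamma$ below by a positive constant.

On $\partial\Omega$, either $\gamma=1$ or $\|Z\|=\theta$. In both cases $\eta\ge\eta_0$ for a constant $\eta_0>0$.

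**Perturbing the first task.** Replace $R_1$ by $(1+\delta)R_1$, and let $\eta_\delta$ be the new value of $\sqrt{2\mathcal L_{\rm sym}}$. Then $|\eta_\delta-\eta|\le\delta\sqrt k$ everywhere.

At a point of $\Omega$ with $\eta_\delta\le\delta$, for small $\delta$, (7) gives $\|Z\|=O(\delta)$. Repeating (6) for the new tasks and summing gives
$$0\preceq\sum_{t\ge2}Y^\top X_tY=-(T-1)\delta I_k+O(\delta^2+\eta_\delta).$$
Hence there is a constant $c_2>0$ such that, for small $\delta>0$,
$$0<c_2\delta\le\inf_\Omega\eta_\delta\le\delta\sqrt k<\eta_0-\delta\sqrt k\le\inf_{\partial\Omega}\eta_\delta .$$

So $\Omega$ is a trap. A further change $\Delta R_t$ in the tasks changes $\sqrt{2\mathcal L_{\rm sym}}$ by at most $(\sum_t\|\Delta R_t\|^2)^{1/2}$, uniformly in the parameters. Thus $\Omega$ is a trap for all nearby tasks. ∎

**Corollary 2.** The regularized loss is coercive, so it attains its minimum over $\overline\Omega$. For small $\lambda$, this minimum is below $\inf_{\partial\Omega}\mathcal L_{\rm sym}$. The minimizer therefore lies in $\Omega$, where it is a local minimum of value at least $c=\inf_\Omega\mathcal L_{\rm sym}$. The ground truth has value $\lambda\sum_t\operatorname{tr}R_t$. ∎

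### A.3 Proof of Theorem 3.3

Let $\Pi$ project onto the first $r$ coordinates, and let $z=e_{r+1}$. Since $r-(k-1)\le k(T-2)$, we can write
$$\Pi=P_0+P_3+\dots+P_T,$$
where the summands are disjoint coordinate projectors, $P_0$ has rank $k-1$, and the others have rank at most $k$. Put
$$R_1=P_0+\tfrac18zz^\top,\qquad R_2=P_0-\tfrac18zz^\top,\qquad R_t=P_t\quad(t\ge3),\qquad C=-\sum_{t\ge3}P_t .$$

For $t=1,2$, factor $X_t=C+P_0$ so that $Q_t$ and $V_t$ have orthonormal columns spanning $\operatorname{im}\Pi$. For $t\ge3$, factor $X_t=C+P_t$ so that all columns of $Q_t$ and $V_t$ lie in $\operatorname{im}X_t$. Then $N_1=-N_2=\frac18zz^\top$, and the other residuals vanish. So (2) holds and the loss is positive.

Fix a direction in (3), and let $\xi^2=\sum_t\|E_t\|^2$. For $t\ge3$, we have $(P_0+P_t)E_tz=(P_0+P_t)Hz$. Hence $\|\Pi Hz\|^2\le\sum_{t\ge3}\|E_t\|^2$.

For $t=1,2$, we have $Q_t\dot V_t^\top z=\Pi Hz-\Pi E_tz$, which gives $\|\dot V_t^\top z\|^2\le2\xi^2$. Transposing gives $\|\dot Q_t^\top z\|^2\le2\xi^2$. Therefore (3) is at least
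$$\xi^2-\frac14\sum_{t=1,2}\|\dot Q_t^\top z\|\,\|\dot V_t^\top z\|\ge0 .$$
The point is a spurious SOSP. ∎

### A.4 Proof of Theorem 3.4(a)

We use the fact that a direction on which a PSD quadratic form vanishes lies in the kernel of the form.

Suppose an SOSP has positive loss, and let $J=\{t:N_t\ne0\}$. By (2), $|J|\ge2$. Relabel so that $1,2\in J$.

**Lemma 3.** *For $t\in J$, both $Q_t$ and $V_t$ have rank $r$. Further, suppose that $w\ne0$ and $z$ satisfy:*

- *$w\in\operatorname{im}Q_t$ for all $t\in J$;*
- *for each $t\notin J$, either $w\in\operatorname{im}Q_t$ or $z\in\operatorname{im}V_t$.*

*Then $N_tz=0$ for all $t$.*

*Proof.* For the second claim, take $H=wz^\top$. If $w=Q_ta_t$, set $\dot Q_t=0$ and $\dot V_t=za_t^\top$. Otherwise write $z=V_tb_t$, and set $\dot Q_t=wb_t^\top$ and $\dot V_t=0$.

All $E_t$ vanish and (3) is zero, so this direction lies in the kernel of the Hessian. Pairing it with arbitrary changes of $Q_t$ gives $N_t\dot V_t=0$. For $t\in J$, this reads $N_tza_t^\top=0$ with $a_t\ne0$.

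For the first claim, suppose $Q_ta=0$ with $a\ne0$. Apply the same argument to the direction whose only nonzero component is $\dot V_t=za^\top$. It gives $N_tz=0$ for every $z$, so $t\notin J$. The argument for $V_t$ is the transpose. ∎

Lemma 3 and its transpose imply
$$\bigcap_t\operatorname{im}X_t=\{0\},\qquad\bigcap_t\operatorname{im}X_t^\top=\{0\}. \tag{8}$$
Also, $\operatorname{rank}M_t\ge r+1$ for $t\in J$. Thus $r<d$, and the hypothesis gives $r\ge k(T-1)$.

**Restricting to $\mathcal S$.** Let $y\perp\mathcal S$. By (2),
$$y^\top\sum_tN_tN_t^\top=y^\top\sum_t(C+R_t-X_t)N_t^\top=0,$$
so $N_t^\top y=0$ for all $t$. Then $X_t^\top y=C^\top y$ for all $t$, and this vector is zero by (8). Hence all $X_t$ and $N_t$ have columns in $\mathcal S$. Put $n=\dim\mathcal S\le r+k$.

Let $W=\bigcap_{t\in J}\operatorname{im}X_t$. For $t\in J$, the orthogonal complement of $\operatorname{im}X_t$ in $\mathcal S$ has dimension $n-r$ and contains $\operatorname{im}N_t$. These complements are linearly dependent, because $\sum_tN_t=0$. Therefore
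$$\dim W\ge n-|J|(n-r)+1\ge k(T-|J|)+1. \tag{9}$$
By (8), there must be a task $u\notin J$. We consider two cases.

**Case 1: $N_tX_u^\top\ne0$ or $N_t^\top X_u\ne0$ for some $t$.** After transposing the problem if necessary, assume the former. Choose $z\in\operatorname{im}X_u^\top\subseteq\operatorname{im}V_u$ with $N_tz\ne0$.

For $w\in W$, put $v=M_1^\dagger w$. Impose the conditions $R_1v=0$ and $R_iv=0$ for all $i\notin J\cup\{u\}$. These are at most $k(T-|J|)$ linear conditions, so by (9) some $w\ne0$ satisfies them. For each such $i$,
$$X_iv=M_iv=Cv=M_1v=w .$$
The pair $(w,z)$ contradicts Lemma 3.

**Case 2: $N_tX_u^\top=0$ and $N_t^\top X_u=0$ for all $t$.** A vector in $\bigcap_t\operatorname{im}M_t$ lies in $\operatorname{im}M_u=\operatorname{im}X_u$. It is then orthogonal to every $\operatorname{im}N_t$, so it lies in every $\operatorname{im}X_t$ and is zero by (8). The same holds for row spaces.

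Let $c=\operatorname{rank}C$. Let $\kappa_t$ be the codimension of $\operatorname{im}C\cap\operatorname{im}M_t$ in $\operatorname{im}C$, and define $\kappa_t'$ in the same way for row spaces. We have shown that $c\le\sum_t\kappa_t$ and $c\le\sum_t\kappa_t'$. Moreover,
$$\kappa_t=\operatorname{rank}[C\ \ M_t]-\operatorname{rank}M_t\le k,$$
and likewise $\kappa_t'\le k$.

Apply the Frobenius rank inequality to the product $R_t=[I\ \ I]\operatorname{diag}(-C,M_t)\,[I\ \ I]^\top$. It gives
$$\operatorname{rank}[C\ \ M_t]+\operatorname{rank}[C^\top\ \ M_t^\top]\le c+\operatorname{rank}M_t+k .$$
So $\kappa_t+\kappa_t'\le c+k-r-1$ for $t=1,2$. Summing over all tasks,
$$2c\le2(c+k-r-1)+2k(T-2).$$
This says $r\le k(T-1)-1$, a contradiction. ∎

### A.5 Proof of Theorem 3.4(b)

We show that a spurious SOSP makes a certain sum of quadratic forms negative definite. We then show that the summands have too few negative directions. The next lemma supplies the counts. Inertia relations of this kind are classical (see [Nor89]), and we prove the form we need.

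**Lemma 4.** *Let $C,M$ be symmetric and $R=M-C$. Let $\kappa$ be the codimension of $\operatorname{im}C\cap\operatorname{im}M$ in $\operatorname{im}C$. Let $\Theta$ be the quadratic form $M^\dagger-C^\dagger$ on this intersection. Then*
$$\kappa+n_+(\Theta)\le n_-(C)+n_-(R)-n_-(M),\qquad \kappa+n_-(\Theta)\le n_+(C)+n_+(R)-n_+(M).$$

*Proof.* Consider the form $B(x,y)=x^\top Cx+y^\top Ry$ on $\mathbb R^d\oplus\mathbb R^d$, and the following three subspaces.

1. Take the vectors $(x,x)$ with $x$ in the negative eigenspace of $M$. The form $B$ is negative definite here.
2. Take the vectors $(x,y)=(M^\dagger w-C^\dagger w,\ M^\dagger w)$ with $w$ in a maximal positive definite subspace for $\Theta$. These satisfy $Cx+Ry=0$, so they are $B$-orthogonal to every diagonal vector. Also, $B(x,y)=(x-y)^\top Cx=-\Theta(w)$.
3. Take the vectors $(x,x)$ with $x$ in a complement of $\ker M\cap\ker C$ in $\ker M$. This subspace has dimension $\kappa$. It is $B$-orthogonal to all three subspaces, and it meets the radical $\ker C\oplus\ker R$ trivially.

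The sum of these subspaces is direct and meets the radical trivially, and $B\le0$ on it. Its dimension $n_-(M)+n_+(\Theta)+\kappa$ is therefore at most $n_-(B)=n_-(C)+n_-(R)$. Negating $C$ and $M$ gives the second inequality. ∎

Suppose an SOSP has positive loss. Define
$$\mathcal Z=\sum_t\operatorname{im}N_t,\quad s=\dim\mathcal Z\ge1,\quad p_t=n_+(N_t),\quad q_t=n_-(N_t),\quad F=\{t:p_t>0\}.$$
The positive parts of the $N_t$ have the same sum as the negative parts, and this sum has image $\mathcal Z$. Hence
$$\sum_tp_t\ge s,\qquad\sum_tq_t\ge s,\qquad p_t+q_t\le s. \tag{10}$$

If $U_ta=0$ with $a\ne0$, the direction $\dot U_t=za^\top$ in (3) shows that $N_t\preceq0$. So $\operatorname{rank}X_t=r$ for $t\in F$. Since $F$ is nonempty, $r<d$, and the hypothesis gives $r\ge k(T-1)$.

**Lemma 5.** *Every nonzero matrix $\Gamma$ with columns in $\bigcap_t\operatorname{im}X_t$ and rows in $\mathcal Z$ satisfies*
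$$\Phi(\Gamma):=\sum_t\langle N_t,\Gamma^\top X_t^\dagger\Gamma\rangle<0 .$$

*Proof.* Take $H=\Gamma+\Gamma^\top$ and $\dot U_t=(U_t^\dagger\Gamma)^\top$. All $E_t$ vanish, and (3) equals $-2\Phi(\Gamma)$. Thus $\Phi(\Gamma)\le0$.

If equality holds, this direction lies in the kernel of the Hessian. Pairing it with arbitrary changes of $U_t$ gives $N_t\dot U_t=0$. Then $\Gamma N_t=U_t\dot U_t^\top N_t=0$ for all $t$, so $\Gamma=0$. ∎

**Restricting to $\mathcal S$.** Let $y\perp\mathcal S$. As in Section A.4, $N_ty=0$, so $w=Cy=X_ty$ for every $t$. The value $w^\top X_t^\dagger w=y^\top Cy$ does not depend on $t$. Hence $\Phi(wz^\top)=0$ for all $z\in\mathcal Z$, and Lemma 5 gives $w=0$. Thus $C$, $X_t$, $N_t$ and $M_t$ all have images in $\mathcal S$, whose dimension is at most $kT\le r+k$.

**Counts for one task.** Put $\alpha=k-n_-(C)$ and $\beta=r-n_+(C)$. Then $\operatorname{rank}C=r+k-\alpha-\beta$, so $\alpha+\beta\ge0$.

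Apply Lemma 4 to $(C,M_t)$, obtaining $\kappa_t$ and $\Theta_t$. We have $n_-(M_t)=q_t$ for all $t$, and $n_+(M_t)=r+p_t$ for $t\in F$. Therefore
$$k-\kappa_t-n_+(\Theta_t)\ge q_t+\alpha\ge0\qquad(t\in[T]), \tag{11}$$
$$k-\kappa_t-n_-(\Theta_t)\ge p_t+\beta\ge0\qquad(t\in F), \tag{12}$$
$$k-\kappa_t\ge p_t+q_t\qquad(t\in F). \tag{13}$$
The nonnegativity in (11) and (12) holds because $M_t-C$ is PSD of rank at most $k$. Inequality (13) follows from $\kappa_t\le\dim\mathcal S-\operatorname{rank}M_t$.

**Counts over all tasks.** Let $W=\operatorname{im}C\cap\mathcal Z^\perp\cap\bigcap_t\operatorname{im}M_t$. Then $W\subseteq\bigcap_t\operatorname{im}X_t$, and
$$\dim W\ge\operatorname{rank}C-s-\sum_t\kappa_t\ge\sum_t(k-\kappa_t)-(s+\alpha+\beta).$$
On $W$, the forms $X_t^\dagger$ and $M_t^\dagger$ agree. Since $\sum_tN_t=0$, we may subtract $C^\dagger$ from each of them without changing $\Phi$. Lemma 5 thus says that $\sum_tN_t\otimes\Theta_t$ is negative definite on $\mathcal Z\otimes W$.

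The negative index is subadditive and cannot increase under restriction. Hence $s\dim W\le\sum_t\big(p_tn_-(\Theta_t)+q_tn_+(\Theta_t)\big)$, which gives
$$\sum_t\sigma_t\le s(s+\alpha+\beta),\qquad \sigma_t:=s(k-\kappa_t)-p_tn_-(\Theta_t)-q_tn_+(\Theta_t). \tag{14}$$

Similarly, fix a nonzero $z\in\mathcal Z$ and put $\nu_t=z^\top N_tz$. Then $\sum_t\nu_t=0$, and $\sum_t\nu_t\Theta_t$ is negative definite on $W$. This gives
$$\sum_tg_t\le s+\alpha+\beta,\qquad g_t:=k-\kappa_t-n_-(\nu_t\Theta_t). \tag{15}$$
By (11) and (12), $g_t\ge q_t+\alpha$ when $\nu_t\le0$, and $g_t\ge p_t+\beta$ when $t\in F$ and $\nu_t\ge0$. Since $\nu_t>0$ implies $t\in F$, every $g_t$ is nonnegative.

We use (15) twice, and then contradict (14).

**Step 1: $p_t+q_t<s$ for all $t\in F$.** Suppose, after relabeling, that $1\in F$ and $p_1+q_1=s$.

If $q_1=0$, any nonzero $z\in\mathcal Z$ has $\nu_1>0$. Some other task has $\nu_t<0$, and hence $q_t\ge1$. Then $g_1+g_t\ge s+\beta+1+\alpha$, contradicting (15).

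If $q_1>0$, choose a nonzero $z\in\mathcal Z$ with $\nu_1=0$. Then $g_1\ge s$ by (13). By (10), $F$ has other members. One of them, say task $2$, has $\nu_2\ge0$, since otherwise $\sum_t\nu_t<0$.

- If $T\ge3$, some $t\ge3$ has $\nu_t\le0$. Then $g_1+g_2+g_t\ge s+(1+\beta)+\alpha$, contradicting (15).
- If $T=2$, then $\nu_2=0$. The spaces $\operatorname{im}X_1$ and $\operatorname{im}X_2$ have dimension $r\ge k$ and lie in $\mathcal S\cap\mathcal Z^\perp$, which has dimension less than $2k$. They share some $w\ne0$, and $\Phi(wz^\top)=0$ contradicts Lemma 5.

**Step 2: if $\alpha<0$, then $\sum_{t\in F}q_t\ge s$.** Otherwise, some nonzero $z\in\mathcal Z$ is orthogonal to the negative eigenspaces of all $N_t$ with $t\in F$. Then $\nu_t\ge0$ on $F$. Since $\beta\ge-\alpha>0$,
$$\sum_tg_t\ge\sum_{t\in F}(p_t+\beta)\ge s+\beta>s+\alpha+\beta,$$
contradicting (15).

**Step 3: contradicting (14).** Let $\tau$ be the point of $[-\beta,s+\alpha]$ nearest to $s/2$. Put $x=\beta+\tau$ and $y=s+\alpha-\tau$. Then $x,y\ge0$ and $x+y=s+\alpha+\beta$.

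Fix $t\in F$ and write $p=p_t$, $q=q_t$. By (11)–(13),
$$\sigma_t\ge(s-p-q)(p+q)+p(p+\beta)+q(q+\alpha)=xp+yq+D,$$
where $D=p(s-\tau)+q\tau-2pq$. Step 1 gives $s>p+q$, and this makes $D$ positive in each of the three possible cases.

- If $\tau=s/2$, then $D>\frac12(p-q)^2\ge0$.
- If $\tau=-\beta>s/2$, then $p\ge\tau>q$ by (12), and $D>(p-q)(p-\tau)\ge0$.
- If $\tau=s+\alpha<s/2$, then $q\ge-\alpha>s/2>p$ by (11), and $D>(q-p)(q+\alpha)\ge0$.

Thus $\sigma_t>xp_t+yq_t$ for all $t\in F$.

For $t\notin F$, (11) gives $\sigma_t\ge s(q_t+\alpha)\ge0$. If $\alpha\ge0$, then $\tau>0$, and we also have $\sigma_t\ge q_t(s+\alpha)\ge yq_t$.

Sum over all tasks, using (10) if $\alpha\ge0$, and (10) with Step 2 if $\alpha<0$. In both cases,
$$\sum_t\sigma_t>xs+ys=s(s+\alpha+\beta).$$
This contradicts (14). ∎

### A.6 Proof of Proposition 1

Suppose $\Omega$ is a trap, and choose a point of $\Omega$ with loss below $\inf_{\partial\Omega}\mathcal L_{\rm sym}$. Let $\Pi$ project onto $\mathcal S$, and put $\Pi_\tau=\Pi+\tau(I-\Pi)$. Along the path $(\Pi_\tau C\Pi_\tau,\Pi_\tau U_t)$, the residuals are $\Pi_\tau N_t\Pi_\tau$. The loss does not increase as $\tau$ goes from $1$ to $0$, so the path stays in $\Omega$. We may therefore restrict the problem to $\mathcal S$, and assume that the ambient dimension is $n\le\min\{d,kT\}$.

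As in the proof of Corollary 2, for all small $\lambda>0$ the regularized loss has a local minimum in $\Omega$. At this point put $N_t'=N_t-\lambda I$. Stationarity gives
$$N_t'U_t=0,\qquad\sum_tN_t'=-T\lambda I .$$
If $\operatorname{rank}U_t<r$, the directions $\dot U_t=za^\top$ with $U_ta=0$ show that $N_t'\preceq0$.

We claim that $N_t'\preceq0$ for every $t$. If $n\le r$, this holds because $\operatorname{rank}U_t=r$ forces $N_t'=0$.

The only other case is $k=1$ and $n=T=r+1$. Suppose $N_1'$ has a positive eigenvalue. Then $\operatorname{rank}U_1=r$, so $N_1'\succeq0$ and $X_1+N_1'\succ0$. For each $t$, the matrix
$$X_t+N_t'=X_1+N_1'+R_t-R_1$$
has at most one negative eigenvalue. So does $N_t'$, whose image is orthogonal to that of $X_t$. Thus $n_-(\sum_tN_t')\le T-1<n$, contradicting $\sum_tN_t'=-T\lambda I$.

Hence $N_t\preceq\lambda I$ for all $t$, and $\sum_tN_t=0$ gives $N_t\succeq-(T-1)\lambda I$. It follows that $\inf_\Omega\mathcal L_{\rm sym}=O(\lambda^2)$ for all small $\lambda$. This contradicts the definition of a trap. ∎
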